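# The Exact Price of Discordance in Single Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discordant additive index models are built on a latent unordered set of $k$ single index responses. We ask how accurately the indices can be estimated from this set, or from $m$ of its elements. We determine the asymptotic minimax risk, including its constant, for an unknown smooth monotone link and incoherent, possibly overcomplete, indices. The noise level $\sigma$ is small, but too large for the labels to be restored. For the identity link and $n$ samples in $d$ dimensions, the squared error per index is
$$\frac{\sqrt{2\pi}}{\mathrm{Li}_{3/2}(m/k)}\cdot\frac{k\sigma^3 d}{n\sqrt{\log (k\sigma)}},$$
where $\mathrm{Li}_{3/2}$ is the polylogarithm. One complete unordered set is therefore worth $\zeta(3/2)k\approx 2.612k$ samples from the corresponding mixture model. The formula holds down to within a factor $k^{\gamma}$ of the sample size at which consistent estimation becomes impossible, for any small $\gamma>0$. The lower bound rests on a sharp inequality for the Fisher information in an unordered sample.

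## 1 Introduction

When measurements from many sources are pooled, the record of which source produced which value is often lost. Balasubramanian, Fan and Yang (2018) model this by an unordered set $\mathcal Z$, formed by the responses of $k$ single index models (SIMs) at a common covariate. The statistician sees a scalar $h(\mathcal Z)$. In their two examples $h$ is the average or a random element, and tensor decomposition gives the same error bound for both.

Information is lost twice in this model, first when the labels are removed and again when $h$ is applied. We ask how much is lost at each step. To separate the steps one must know the minimax risk when $\mathcal Z$ itself is observed.

Consider the identity link, for which the problem is the noisy correspondence retrieval of Andoni et al. (2017). Let $1/k\ll\sigma\ll1$, so that about $k\sigma$ responses lie within one noise width of a typical response. The noise level $\sigma^2=1/k$ in the simulations of Balasubramanian et al. is in this range. Under the assumptions of §3, and for $n$ large enough, the risks are as follows.

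| Observation | Squared error per index, in units of $\sigma^2d/n$ |
|---|---|
| labelled responses (least squares) | $1$ |
| unordered set | $\dfrac{\sqrt{2\pi}}{\zeta(3/2)}\cdot\dfrac{k\sigma}{\sqrt{\log (k\sigma)}}$ |
| average | at least a constant times $k$ |
| one random element | $\sqrt{2\pi}\cdot\dfrac{k^2\sigma}{\sqrt{\log (k\sigma)}}$ |

**Contributions:** We first bound the Fisher information about one location in an unordered sample, with the sharp constant (Theorem 1). The likelihood is a permanent, which we avoid by reducing all symmetric statistics to additive ones. We then obtain the exact minimax risk for every $1\le m\le k$, with an estimator that needs neither the link nor an initial point (Theorem 2). The number of indices may be any power of $d$. Finally, we show that the sample size requirement is essentially necessary (Theorem 3). To our knowledge, even the order of the minimax risk for unordered sets was not known in this regime. The results are statistical: the first stage of our estimator is an exhaustive search.

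**Notations:** We write $[k]=\{1,\dots,k\}$, and $\varphi,\Phi$ for the standard normal density and distribution function. The Euclidean norm is $\|\cdot\|$, and $\|g\|_T=\sup_{|t|\le T}|g(t)|$. Let $\mathrm{Li}_{3/2}(q)=\sum_{r\ge1}q^rr^{-3/2}$. Expanding a geometric series gives
$$\lambda(q):=\frac1{2\pi}\int_{\mathbb R}\frac{\omega^2}{e^{\omega^2}-q}\,d\omega=\frac{\mathrm{Li}_{3/2}(q)}{4\sqrt\pi\,q}.\tag{1}$$
The integral is positive, increasing and continuous on $[0,1]$. Constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(k^{-r})$ for every fixed $r$, uniformly in the parameters. The model and the estimator are in §2, the results in §3, and the proofs in §A.

## 2 Model Definition and Estimation

**Definition 1 (Unordered SIMs).** Let $B=(\beta_1,\dots,\beta_k)$ be unit vectors in $\mathbb R^d$, let $X\sim N(0,I_d)$, and put
$$\xi_j=\langle X,\beta_j\rangle,\qquad Z_j=f(\xi_j)+\sigma\epsilon_j,\qquad \epsilon_j\sim N(0,1).$$
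Let $J$ be a uniformly random $m$-element subset of $[k]$, with $X,J,\epsilon_1,\dots,\epsilon_k$ independent. We observe $n$ independent copies of $(X,\mathcal Z_m)$, where $\mathcal Z_m=\{Z_j:j\in J\}$ is unordered. We write $q=m/k$.

The case $m=k$ is the latent set $\mathcal Z$, and $m=1$ is the balanced mixture of SIMs. The numbers $k$ and $\sigma$ are known. The indices belong to
$$\Theta(\psi)=\Big\{B:\max_{j\ne l}|\langle\beta_j,\beta_l\rangle|\le\psi\Big\}.$$
The unknown link belongs to the class $\mathcal F$ of smooth functions with
$$|f(0)|\le\Lambda,\qquad \Lambda^{-1}\le f'\le\Lambda,\qquad |f^{(r)}|\le\Lambda_r\quad(r\ge2),$$
for arbitrary fixed constants $\Lambda\ge1$ and $\Lambda_r$. The loss is
$$L(\hat B,B)=\min_{\pi}\frac1k\sum_{j}\|\hat\beta_{\pi(j)}-\beta_j\|^2,$$
where $\pi$ ranges over permutations. The answer is expressed through
$$T=\sqrt{2\log(k\sigma)},\qquad V_f=\int_{-T}^Tf'(t)^3dt,\qquad \mathcal R_f=\frac{4\sqrt\pi}{\mathrm{Li}_{3/2}(q)}\cdot\frac{k\sigma^3d}{V_f\,n}.\tag{2}$$

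Our estimator has two stages. It uses a constant $\gamma\in(0,1/2)$ from §3, and we set $\eta=k^{-\gamma/5}$, $\delta=\eta^{1/3}$ and $n_0=\lfloor n/\log k\rfloor$.

### 2.1 Initialization via a Band-Pass Filter

Plotted against $\langle X,\beta_j\rangle$, the $j$-th response lies on a curve of thickness $\sigma$, while the others form a smooth background. A band-pass filter removes this background. Let $K$ have an even, smooth, nonnegative Fourier transform supported in $1\le|\omega|\le2$, scaled so that $\kappa=K*\varphi$ has $\kappa(0)=1$. For a unit vector $b$ and $g\in\mathcal F$, put $t=\langle X,b\rangle$ and
$$S_{b,g}=\frac{\mathbf 1\{|t|\le T\}}{2Tq\,\varphi(t)}\sum_{z\in\mathcal Z_m}K\Big(\frac{z-g(t)}\sigma\Big).$$

**Algorithm 1 (Initialization).**

1. Draw one random response from each of $n_0$ samples. Let $\tilde f(t)$ be their empirical quantile at level $\Phi(t)$.
2. Take minimal $\eta\sigma$-nets of the sphere and of $(\mathcal F,\|\cdot\|_T)$. The candidates are the pairs $(b,g)$ of net points with $\|g-\tilde f\|_T\le4\Lambda$.
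3. Split $n_0$ fresh samples into $\lceil dk^{\gamma/10}\rceil$ equal blocks, discarding any remainder. Accept a candidate if the median of the block means of $S_{b,g}$ is at least $1-\eta$.
4. Output a maximal $1/2$-separated set $b_1^0,\dots,b_k^0$ of accepted vectors, and any accepted link $g$. If that set does not have $k$ elements, output arbitrary unit vectors and an arbitrary $g\in\mathcal F$.

### 2.2 Refinement via Additive Statistics

Fix $\varepsilon>0$. Choose an even smooth $\vartheta:\mathbb R\to[0,1]$, compactly supported away from $0$, such that
$$\lambda_\vartheta:=\frac1{2\pi}\int\frac{\vartheta(\omega)\,\omega^2}{e^{\omega^2}-q}\,d\omega\ge\frac{\lambda(q)}{1+\varepsilon}\qquad\text{for all }q\in[0,1].$$
Define
$$u(x)=\frac1{2\pi\lambda_\vartheta}\int\frac{\vartheta(\omega)\,\omega\sin(\omega x)\,e^{\omega^2/2}}{e^{\omega^2}-q}\,d\omega,\qquad H=u*\varphi .$$
These are odd Schwartz functions, with bounds uniform in $q$, and all their moments vanish. Direct calculation and Plancherel's identity give
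$$H'(0)=1,\qquad \int u^2-q\int H^2\le\frac{1+\varepsilon}{\lambda(q)}.\tag{3}$$
Let $w(t)=\mathbf 1\{|t|\le T-1\}\,g'(t)^2/\varphi(t)$ and $\hat V=\int_{-T+1}^{T-1}g'(t)^3dt$. Given current unit vectors $b_l$, put $t_l=\langle X,b_l\rangle$ and
$$D_j=\sum_{z\in\mathcal Z_m}u\Big(\frac{z-g(t_j)}\sigma\Big)-q\sum_{l=1}^kH\Big(\frac{g(t_l)-g(t_j)}\sigma\Big),\qquad \Psi_j=\frac{\sigma}{q\hat V}\,w(t_j)D_j\,(X-t_jb_j).$$

**Algorithm 2 (Refinement).** Start from $b_j=b_j^0$ and run $M=\lceil40/\gamma^2\rceil$ rounds. Each round uses $n_0$ fresh samples, except the last, which uses all that remain. In each round, simultaneously for all $j$:

1. Add the sample mean of $\Psi_j$ to $b_j$.
2. Project onto the Euclidean ball of radius $\delta\sigma$ around $b_j^0$, and normalize.

## 3 Main Results

Limits are taken as $k\to\infty$. The quantities $d,m,n,\sigma,\psi$ depend on $k$, and $1\le m\le k$ is unrestricted.

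**Assumption 1 (Noise and incoherence).** For a fixed $\gamma\in(0,1/2)$, we have $k^{-1+\gamma}\le\sigma\le k^{-\gamma}$. The set $\Theta(\psi)$ is nonempty and $\psi\log k\to0$.

**Assumption 2 (Sample size).** With $n_*=dk\sigma/q$, we have $k^\gamma n_*\le n\le k^{1/\gamma}$.

The constant $\gamma$ may be arbitrarily small. When $k$ is polynomial in $d$, the incoherence condition is much weaker than the usual $\psi\le C/\sqrt d$. A Gram matrix with unit diagonal and rank at most $d$ has squared Frobenius norm at least $k^2/d$. Hence $1/d\le1/k+\psi^2$, and so $\log k=o(d)$.

### 3.1 Information in an Unordered Sample

For $a\in\mathbb R^k$, let $I_j(a)$ be the Fisher information about $a_j$ in the unordered set $\{a_l+\epsilon_l:l\in J\}$, the other coordinates being known. The following result needs neither assumption.

**Theorem 1.** (i) Let $N_j=\#\{l:|a_l-a_j|\le1\}$. Then $I_j(a)\le Cq/N_j$ for an absolute constant $C$. If $m=k$ and $a_j$ is moved by at most $1$, the $\chi^2$-divergence of the new law from the old one is at most $C/N_j$.

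(ii) For every $\varepsilon>0$ there are $R,\tau,N_0>0$ with the following property. Suppose that $N\ge N_0$ and
$$\#\{l:a_l-a_j\in\Gamma\}\ge N(|\Gamma|-\tau)\quad\text{for every interval }\Gamma\subset[-R,R].\tag{4}$$
Then, for every $1\le m\le k$,
$$I_j(a)\le(1+\varepsilon)\,\frac{\mathrm{Li}_{3/2}(m/k)}{4\sqrt\pi\,N}.$$

### 3.2 Exact Minimax Risk

**Theorem 2.** Let Assumptions 1 and 2 hold.

(a) Uniformly in $f\in\mathcal F$ and $B^0\in\Theta(\psi)$, every estimator, even one that knows $f$ and $B^0$, satisfies
$$\sup_{B:\ \max_j\|\beta_j-\beta_j^0\|\le\sigma}\mathbb E\,L(\hat B,B)\ge(1-o(1))\,\mathcal R_f .$$

(b) Uniformly in $f\in\mathcal F$ and $B\in\Theta(\psi)$, the output of Algorithms 1 and 2 satisfies
$$\mathbb E\,L(\hat B,B)\le(1+\varepsilon+o(1))\,\mathcal R_f.$$

Consequently,
$$\inf_{\hat B}\ \sup_{f\in\mathcal F,\ B\in\Theta(\psi+2\sigma)}\frac{\mathbb E\,L(\hat B,B)}{\mathcal R_f}\longrightarrow1 .$$

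*Proof.* Part (a) is proved in §A.3, and part (b) in §A.4 and §A.5. The neighbourhood in (a) lies in $\Theta(\psi+2\sigma)$, and $\psi+2\sigma$ also satisfies Assumption 1. Since $\varepsilon$ is arbitrary, the limit follows. ∎

**Remark 1 (The two sampling functions).** For the identity link $V_f=2T$, which gives the formula in the abstract. We have $\mathrm{Li}_{3/2}(1)=\zeta(3/2)$ and $\mathrm{Li}_{3/2}(1/k)\sim1/k$. So, when Assumption 2 holds for $m=1$, passing from $\mathcal Z$ to a random element multiplies the risk by $(1+o(1))\zeta(3/2)k$, whatever the link.

If only the average of $\mathcal Z$ is seen, §A.3 shows that the supremum in (a) is at least
$$c\,\sigma^2\min\{1,kd/n\}.\tag{5}$$
For $n\ge kd$, averaging thus multiplies the risk by at least $c\sqrt{\log k}/\sigma$. It can do worse: for the identity link the average does not identify $B$.

**Remark 2 (Interpretation).** A complete set contains each source exactly once, so it fluctuates less than $k$ independent draws from the mixture. At frequency $\omega/\sigma$, the variance of an additive statistic is reduced by the factor $1-qe^{-\omega^2}$. This turns a Gaussian integral into the Bose–Einstein integral (1). The logarithm has a different source. For the identity link, each crowded interval of width $\sigma$ supplies the same total information, and such intervals extend out to $\pm T$.

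### 3.3 Necessity of the Sample Size

**Theorem 3.** Let Assumption 1 hold, with $d\psi^2\ge6\log k$. There is $c>0$ such that, for large $k$, every known $f\in\mathcal F$ and every $n\le c\,n_*/(\log k)^{3/2}$,
$$\inf_{\hat B}\sup_{B\in\Theta(\psi)}\mathbb E\,L(\hat B,B)\ge1/4 .$$

The risk thus falls from a constant to $o(\sigma^2)$ as $n$ passes from $k^{-\gamma}n_*$ to $k^\gamma n_*$. For complete sets $n_*=dk\sigma$, which is much smaller than the number $kd$ of parameters.

## 4 Related Work

For balanced mixtures, the bound of Balasubramanian et al. (2018) gives a squared error of order $k^2d/n$ at best, plus a term that does not decrease with $n$. It requires $k=o(d^{3/2})$ and a good initial point. On the other hand, it allows distinct non-monotone links, and the iterations run in polynomial time. Andoni et al. (2017) introduced correspondence retrieval and gave lattice-based and moment-based algorithms for it. In shuffled regression (Pananjady et al., 2016) and its generalizations (Chen et al., 2026), it is the pairing of samples with responses that is hidden, which is a different problem.

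For mixed linear regression, Chen et al. (2013) obtained minimax rates with two components. Kwon and Caramanis (2019) proved a squared error $\tilde O(\sigma^2k^2d/n)$ for well-initialized EM when $1/\sigma=\tilde\Omega(k)$, the regime where most labels can be restored. Algorithms for many components are given by Diakonikolas and Kane (2020) and in arXiv:2612.50967.

The closest precedents for Theorem 1 concern shuffled samples. Bounds of order $1/N$, like part (i), are familiar from privacy amplification (Feldman et al., 2021). For finite alphabets, Shvets (2026) identified a sharp Fisher constant and showed that it involves the fixed-composition covariance instead of the mixture covariance. That is the mechanism of Remark 2. Theorem 1(ii) treats continuous observations whose laws may all be distinct, with subsampling, and needs only the local condition (4).

Han and Niles-Weed (2024) and Liang and Han (2025) bound the divergence between a permutation mixture and its i.i.d. counterpart. Their bounds contain spectral factors analogous to $(1-e^{-\omega^2})^{-1}$. The factor $1-e^{-\omega^2}$ is also known from the spectrum of a perturbed lattice (Gabrielli, 2004). In tracking, the loss of Fisher information due to measurements of uncertain origin is studied by Niu et al. (2001).

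We use several standard tools: Hoeffding's decomposition (Efron and Stein, 1981), the van Trees inequality (Gill and Levit, 1995), and the median of means (Lugosi and Mendelson, 2019). Algorithm 1 is a filtered Hough transform (Duda and Hart, 1972), and Algorithm 2 is an iterated one-step estimator.

## 5 Discussion

We have found the exact cost of removing the labels, and of then subsampling the responses. The theorem is limited to Gaussian covariates and noise, a common monotone link, and polynomially small $\sigma$. At constant $\sigma$ the filter no longer separates one component from the background, and the constant may depend on the geometry of $B$.

We also do not know whether the risk can be attained in polynomial time near $n_*$. The analysis of Algorithm 2 uses only property (9) below, so any faster initialization with that property would attain the same constant.

## A Proofs of Main Results

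### A.1 Symmetric Statistics

For a centred score $s$, we have $\mathbb Es^2=\sup_F\mathrm{Cov}(F,s)^2/\mathrm{Var}F$. The statistics of an unordered sample are the symmetric functions of its elements. Hence
$$I_j(a)=\sup_F\frac{(\partial_{a_j}\mathbb EF)^2}{\mathrm{Var}F},\tag{6}$$
where $F$ ranges over bounded symmetric functions. The same formula gives the $\chi^2$-divergence if the derivative is replaced by a difference of means.

**Lemma 1.** Let $Y_l\sim P_l$ be independent, and let $F(Y_1,\dots,Y_k)$ be bounded and symmetric. Put $u_l(x)=\mathbb E[F\mid Y_l=x]$, and let $\|\cdot\|_l$ denote standard deviation under $P_l$. Assume that all the divergences $\chi^2(P_j\|P_l)$ are finite. Then there are numbers $r_{jl}=r_{lj}\ge0$, with $r_{jj}=0$, such that
$$\sum_l\|u_l\|_l^2+\sum_{j<l}r_{jl}^2\le\mathrm{Var}F,\qquad \|u_l-u_j\|_j^2\le\chi^2(P_j\|P_l)\,r_{jl}^2 .$$

*Proof.* Define conditional expectations everywhere by integrating out the other variables. For $j\ne l$, let
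$$v(x,y)=\mathbb E[F\mid Y_j=x,Y_l=y],\qquad v_0(x,y)=v(x,y)-u_j(x)-u_l(y)+\mathbb EF,$$
and let $r_{jl}$ be the norm of $v_0$ in $L^2(P_j\otimes P_l)$. The first claim is the orthogonality of Hoeffding's decomposition. Since $v(x,y)=v(y,x)$,
$$u_l(x)-u_j(x)=\int v(x,y)\,(P_j-P_l)(dy)=\int v_0(x,y)\,(P_j-P_l)(dy)+\text{const}.$$
Apply Cauchy–Schwarz in $y$, and integrate over $x\sim P_j$. ∎

For smooth $h$, define
$$\mathcal E_{q,R}(h)=\int_{-R}^R\Big[(1-q)h^2+\sum_{r\ge1}\frac{(h^{(r)})^2}{r!}\Big].$$

**Lemma 2.** For every $\varepsilon>0$ there is $R$ such that $h'(0)^2\le(1+\varepsilon)\lambda(q)\,\mathcal E_{q,R}(h)$ for all smooth $h$ and all $q\in[0,1]$.

*Proof.* The form decreases in $q$, and $\lambda$ is continuous and positive. So it suffices to treat each $q$ in a finite grid containing $1$.

Let $q<1$ and $p\ge2$. Let $|||G|||^2$ be the same form on the whole line, with the sum stopped at $r=p$. Fourier inversion and Cauchy–Schwarz give
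$$G'(0)^2\le\lambda_p|||G|||^2,\qquad \lambda_p=\frac1{2\pi}\int\frac{\omega^2\,d\omega}{1-q+\sum_{r=1}^p\omega^{2r}/r!}.$$
Here $\lambda_p\downarrow\lambda(q)$ as $p\to\infty$. Take $G=\phi(\cdot/R)h$, where $0\le\phi\le1$ is smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Every derivative of order at most $p$ has positive weight in the form. Leibniz's rule therefore gives
$$|||G|||\le(1+C_{p,q}/R)\,\mathcal E_{q,R}(h)^{1/2}.$$
Choose $p$ large, and then $R$.

For $q=1$, apply the same argument to $G=\phi(\cdot/R)h'$, using $G(0)^2\le\lambda_p\sum_{r=1}^p\int(G^{(r-1)})^2/r!$. ∎

### A.2 Proof of Theorem 1

Take $j=1$ and $a_1=0$. In Steps 1–3 we study the *thinned* experiment, in which each response is kept independently with probability $q$. Thus $Y_l$ has law $P_l=qN(a_l,1)+(1-q)\delta_\dagger$, where $\dagger$ means "missing". We have
$$\chi^2(P_i\|P_l)=q\big(e^{(a_i-a_l)^2}-1\big).$$
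Let $F$ be bounded and symmetric with $\mathrm{Var}F=1$, and write $A_s=\{l:|a_l|\le s\}$.

**Step 1: the crude bound.** We have $\partial_{a_1}\mathbb EF=q\int u_1\nu$, where $\nu(x)=x\varphi(x)$. Note that $\int\nu=0$, and that $\int\nu^2/\varphi(\cdot-a_l)\le C$ for $l\in A_1$. Hence $|q\int v\nu|\le C\sqrt q\,\|v\|_l$ for every bounded $v$ and every $l\in A_1$. Writing $u_1=u_l+(u_1-u_l)$, Lemma 1 gives
$$|\partial_{a_1}\mathbb EF|\le C\sqrt q\,(\|u_l\|_l+r_{1l}),\qquad l\in A_1.$$
Square and sum over $A_1$ to get $N_1(\partial_{a_1}\mathbb EF)^2\le Cq$. The choice $\nu=\varphi(\cdot-a')-\varphi$, with $|a'|\le1$ and $q=1$, proves the $\chi^2$ statement.

**Step 2: reduction to one function.** Let $\varepsilon$ be small and $\tau=\varepsilon^2$. Choose $R\ge2$ so that Lemma 2 holds with $R-1$. By (4), $|A_\tau|\ge N\tau$. Let $\bar u$ be the average of $u_l$ over $A_\tau$. By convexity and Lemma 1,
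$$\|\bar u-u_1\|_1^2\le\frac{e^{\tau^2}-1}{N\tau}\le\frac{2\tau}N,\qquad \sum_{l\in A_R}\|\bar u-u_l\|_l^2\le\frac{2e^{(R+1)^2}}{N\tau}.$$
Subtract a constant so that $\bar u(\dagger)=0$, and put $h=\bar u*\varphi$. For $N_0$ large, the two bounds give
$$|\partial_{a_1}\mathbb EF|\le q|h'(0)|+\varepsilon\sqrt{2q/N},\qquad \sum_{l\in A_R}\|\bar u\|_l^2\le1+\varepsilon.\tag{7}$$

**Step 3: passage to an integral.** Let $\mathsf v(a)$ be the variance of $\bar u$ under $qN(a,1)+(1-q)\delta_\dagger$. It has two expressions:
$$\begin{aligned}\mathsf v(a)&=\frac{q^2}2\iint(\bar u(x)-\bar u(y))^2\varphi(x-a)\varphi(y-a)\,dx\,dy+q(1-q)\int\bar u(x)^2\varphi(x-a)\,dx\\&=q\Big[(1-q)h(a)^2+\sum_{r\ge1}\frac{h^{(r)}(a)^2}{r!}\Big].\end{aligned}$$
The second is the Hermite expansion. The first shows that $\mathsf v$ is a nonnegative mixture of functions $G(a)=e^{-\alpha(a-y)^2}$, with $\alpha\in\{1/2,1\}$ and $y\in\mathbb R$. Each such function satisfies
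$$\sum_{l\in A_R}G(a_l)\ge(1-2\tau)N\int_{-R+1}^{R-1}G .$$
To see this, apply (4) to the superlevel sets of $G$ in $[-R,R]$, which are intervals, and integrate over the level. If $|y|\le R$, the sum is at least $N(\int_{-R}^RG-\tau)$, and $\int_{-R}^RG\ge1/2$. If $|y|>R$, every superlevel set meeting $[-R+1,R-1]$ also contains one of the two end intervals of length one, which pays for the loss of $\tau$.

It follows from (7) that $(1-2\tau)Nq\,\mathcal E_{q,R-1}(h)\le1+\varepsilon$. By Lemma 2, (7) and (6), the information in the thinned experiment satisfies
$$I^{\rm thin}(q)\le(1+C\varepsilon)\,q\lambda(q)/N\qquad\text{for all }q\in(0,1].$$

**Step 4: a fixed number of responses.** Let $I^{(m)}$ be the information in $m$ responses. It is nondecreasing in $m$, by data processing. The number $m'\sim\mathrm{Bin}(k,q')$ of responses kept by thinning at rate $q'$ is ancillary. Therefore
$$I^{\rm thin}(q')=\mathbb E\,I^{(m')}\ge \mathbb P(m'\ge m)\,I^{(m)}.$$
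For $q'=m/k$, the median of $m'$ is $m$, so Step 1 proves (i).

Let $m_0=\lceil\varepsilon^{-3}\rceil$. If $m\ge m_0$, take $q'=\min\{1,(1+\varepsilon)m/k\}$. Chebyshev's inequality gives $\mathbb P(m'\ge m)\ge1-2\varepsilon$. Step 3 and the continuity of $\lambda$ then prove (ii), after renaming $\varepsilon$.

Finally, let $m<m_0$, and let $F$ be a statistic of $m$ responses. Split $m_0m$ responses at random into $m_0$ groups of size $m$, and average $F$ over the groups. This preserves the mean. The label sets of two groups are two independent uniform sets conditioned to be disjoint. That event has probability $p\ge1-m^2/k$, so the conditioned law has $\chi^2$-divergence $1/p-1$ from the product law. By Cauchy–Schwarz, the covariance between two groups is at most $(1/p-1)^{1/2}\mathrm{Var}F$. Hence
$$I^{(m)}\le\big(m_0^{-1}+(1/p-1)^{1/2}\big)I^{(m_0m)}.$$
Since $k\ge N\ge N_0$, the previous case and the continuity of $\lambda$ at $0$ finish the proof when $N_0$ is large. ∎

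### A.3 Proof of Theorem 2(a)

Put $a_l=f(\xi_l)/\sigma$, and let $\mu_i$ be the expected number of points $a_l$ in $[i,i+1)$. Call $i\in\mathbb Z$ *central* if the corresponding interval of values of $\xi$ lies in $[-T+1,T-1]$. These intervals have length of order $\sigma$, and $k\sigma\varphi(t)\le e^{(T^2-t^2)/2}$. Hence
$$\#\{\text{central }i\}\le CT/\sigma,\qquad \sum_{i\text{ not central}}\min\{1,\sqrt{\mu_i}\}\le C/\sigma .\tag{8}$$

**Lemma 3.** Uniformly in $f\in\mathcal F$ and $B\in\Theta(\psi+2\sigma)$,
$$\sum_j\mathbb E\big[f'(\xi_j)^2\|X-\xi_j\beta_j\|^2I_j(a)\big]\le(1+o(1))\,q\lambda(q)\,dV_f/\sigma .$$

*Proof.* Fix $\varepsilon$, and take $R,\tau$ from Theorem 1(ii). Partition the $a$-axis into cells of length $\tau'=\tau/(4R+2)$. Call a cell *deficient* if it contains fewer than $1-\tau'$ times its expected number of points.

Let $N(t)=k\sigma\varphi(t)/f'(t)$, which tends to infinity uniformly on $|t|\le T-1$. For such $t$, a cell within distance $R+1$ of $f(t)/\sigma$ has expected count $(1+o(1))\tau'N(t)$, because $\sigma T\to0$. On $[-T,T]^2$, the density of $(\xi_j,\xi_l)$ is $1+o(1)$ times the product density, because $(\psi+2\sigma)T^2\to0$. So the variance of the count is $o(1)$ times its squared mean, and the cell is deficient with probability $o(1)$.

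Call $j$ *good* if $|\xi_j|\le T-1$ and no cell within distance $R$ of $a_j$ is deficient. An interval $\Gamma$ contains at least $|\Gamma|/\tau'-2$ cells, so a good $j$ satisfies (4) with $N=N(\xi_j)$. Since $X-\xi_j\beta_j$ is independent of $\xi_j$, the good indices contribute at most
$$(1+\varepsilon)\,kd\int_{-T}^Tf'(t)^2\,\frac{q\lambda(q)}{N(t)}\,\varphi(t)\,dt=(1+\varepsilon)\,q\lambda(q)\,dV_f/\sigma .$$

By Theorem 1(i), the sum of $I_j(a)$ over the points in any one unit interval is at most $Cq$. Let $p_i$ be the probability that $[i,i+1)$ contains a point that is not good. By Cauchy–Schwarz and $\mathbb E\|X\|^4\le3d^2$, the remaining indices contribute at most $Cqd\sum_i\sqrt{p_i}$. We have $p_i=o(1)$ uniformly over central $i$, and $p_i\le\min\{1,\mu_i\}$ for all $i$. By (8), this contribution is $o(qdT/\sigma)$. Since $V_f\asymp T$, the lemma follows. ∎

Parametrize $\beta_j=(1-\|\theta_j\|^2)^{1/2}\beta_j^0+\theta_j$, with $\theta_j\perp\beta_j^0$. Give the $k(d-1)$ coordinates of $\theta$ independent $\cos^2$ priors on $[-\sigma/(2\sqrt d),\sigma/(2\sqrt d)]$. Each prior has Fisher information $4\pi^2d/\sigma^2$, and $\|\beta_j-\beta_j^0\|\le\sigma$ on the support.

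We first remove the permutation from the loss. Let $\tilde\beta_j$ be the element of $\hat B$ nearest to $\beta_j^0$, projected onto the ball of radius $\sigma$ around $\beta_j^0$. For an optimal $\pi$, call $\hat\beta_{\pi(j)}$ *stray* if it is farther than $1/2$ from $\beta_j^0$. The balls of radius $1/2$ around the $\beta_j^0$ are disjoint. So $\tilde\beta_j$ is the projection of $\hat\beta_{\pi(j)}$, with at most two exceptions per stray estimate. An exception costs at most $4\sigma^2$, while a stray estimate costs at least $(1/2-\sigma)^2$. Thus, for large $k$,
$$\sum_j\|\tilde\beta_j-\beta_j\|^2\le kL(\hat B,B).$$

Projecting $\tilde\beta_j$ onto $(\beta_j^0)^\perp$ estimates $\theta_j$ with no larger error. Apply the van Trees inequality to each coordinate, and then Jensen's inequality. If $\mathcal I$ bounds the trace of the Fisher information of one sample, the Bayes risk satisfies
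$$\mathbb E\,L\ge\frac{k(d-1)^2}{n\mathcal I+4\pi^2kd^2/\sigma^2}.$$
The differential of $\theta_j\mapsto\beta_j$ has range $\beta_j^\perp$ and norm $1+o(1)$. By the chain rule and Lemma 3, we may take $\mathcal I=(1+o(1))q\lambda(q)dV_f/\sigma^3$. Since $n/n_*\to\infty$, the first term of the denominator dominates. This proves (a).

Given $X$, the average of $\mathcal Z$ is $N(k^{-1}\sum_jf(\xi_j),\sigma^2/k)$. For this observation $\mathcal I\le Cd/\sigma^2$, and the same inequality gives (5). ∎

### A.4 Analysis of the Initialization

**Lemma 4.** Let $U$ be $K$, $\kappa$ or $H$. Let $g\in\mathcal F$, $s\in[1/3,1]$, $p\in\{0,1,2\}$ and $G\sim N(0,1)$. Then
$$\mathbb E\Big[G^p\,U\Big(\frac{g(\mu+sG)-y}\sigma\Big)\Big]$$
is negligible, uniformly in $\mu,y\in\mathbb R$.

*Proof.* The expectation equals $\sigma\int U(x)P(y+\sigma x)\,dx$, where $P(z)=v^p\varphi(v)(g^{-1})'(z)/s$ and $v=(g^{-1}(z)-\mu)/s$. Each derivative of $P$ is uniformly bounded. All moments of $U$ vanish, so Taylor's formula gives $O(\sigma^r)$ for every $r$. ∎

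Under Assumption 2, all of $n,d,1/q,1/\sigma$ are polynomially bounded in $k$. Multiplying a negligible term by them leaves it negligible.

**Lemma 5.** Outside an event of negligible probability, the output of Algorithm 1 satisfies, after relabelling,
$$\max_j\|b_j^0-\beta_j\|\le\delta\sigma,\qquad \int_{-T}^T\Delta\le\delta^2,\quad\text{where }\Delta=\min\{1,(f-g)^2/\sigma^2\}.\tag{9}$$

*Proof.* **The crude link.** Outside a negligible event, every response used in Step 1 has $|f^{-1}(Z_j)-\xi_j|\le1$. So $f^{-1}(\tilde f(t))$ is within $1$ of the empirical $\Phi(t)$-quantile of $n_0$ independent standard normal variables. We have $n_0\Phi(-T-3)\ge k^{\gamma/2}$. Chernoff's bound at the integers of $[-T-2,T+2]$ therefore puts that quantile within $2$ of $t$, for all $|t|\le T$, outside a negligible event. Thus $\|\tilde f-f\|_T\le3\Lambda$. The net point nearest to $f$ is then a candidate link, and every candidate has $\|g-f\|_T\le7\Lambda$.

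**The variance.** Fix a candidate. Put $\rho_l=\langle b,\beta_l\rangle$ and $A=\{l:\rho_l^2>2/\log k\}$. Bounding the largest eigenvalue of the Gram matrix gives $\sum_{l\in A}\rho_l^2\le1+|A|\psi$, so $|A|\le\log k$. Since $1/\varphi(T)\le Ck\sigma$, the part of $S_{b,g}$ coming from $A$ has second moment at most $C(\log k)^2k\sigma/q$.

Expand the second moment of the remaining part. For distinct $l,l'\notin A$, the Gram matrix of $b,\beta_l,\beta_{l'}$ is $I+o(1)$. Conditioning on $t,\xi_{l'}$ and the noise, Lemma 4 shows that the cross terms are negligible. In a diagonal term, only the region $|\xi_l-t|\le8\Lambda^2$ contributes more than a negligible amount. There the conditional density of $\xi_l$ given $t$ is at most $e^{CT}\varphi(t)$, because $|\rho_lt|\le2$. Each diagonal term is therefore at most $Ce^{CT}\sigma/q$. Altogether,
$$\mathrm{Var}\,S_{b,g}\le k^{1+o(1)}\sigma/q.$$

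Discretizing Taylor coefficients shows that the net of $\mathcal F$ has log-cardinality at most $C_rT(\eta\sigma)^{-1/r}\log k$, for every $r$. So there are at most $\exp(dk^{o(1)})$ candidates. A median of $\ell$ block means deviates from the mean by more than two block standard deviations with probability at most $e^{-\ell/8}$. By a union bound, outside a negligible event, all the medians are within $k^{-9\gamma/20+o(1)}\le\eta^2$ of the means $\mathbb ES_{b,g}$.

**The mean.** With $s_l=(1-\rho_l^2)^{1/2}$,
$$\mathbb ES_{b,g}=\sum_l\frac1{2T}\int_{-T}^T\mathbb E\,\kappa\Big(\frac{f(\rho_lt+s_lG)-g(t)}\sigma\Big)dt .$$
At most one $l$ has $|\rho_l|>0.9$, and all other terms are negligible by Lemma 4. As $\kappa$ is the characteristic function of a symmetric density with compact support,
$$c\min\{1,x^2\}\le1-\kappa(x)\le Cx^2.$$
The upper bound shows that the candidate nearest to $(\beta_j,f)$ has mean at least $1-C\eta^2$, so it is accepted. The lower bound shows that every accepted pair has, for some $j$,
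$$\frac1{2T}\int_{-T}^T\mathbb E\min\Big\{1,\frac{(f(\rho_jt+s_jG)-g(t))^2}{\sigma^2}\Big\}dt\le C\eta .\tag{10}$$

For any $y$, we have $|f(\rho_jt+s_jG)-y|\ge s_j/(2\Lambda)$ with probability at least $1/2$. Hence $s_j\le C\sqrt\eta\,\sigma$. We may therefore replace $\rho_jt+s_jG$ in (10) by $\mathrm{sign}(\rho_j)t$, changing only $C$. The negative sign is impossible, because $g(t)-f(-t)$ has slope at least $2/\Lambda$. So $\|b-\beta_j\|\le C\sqrt\eta\,\sigma$ and $\int_{-T}^T\Delta\le C\eta T$. The accepted vectors form exactly $k$ small, well-separated clusters, and (9) follows. ∎

### A.5 Proof of Theorem 2(b)

The loss is at most $4$, and $\mathcal R_f\ge k^{-3/\gamma}$ for large $k$. We may therefore condition on (9). The subset of $[-T,T]$ where $|f-g|\ge\sigma$ then has measure at most $\delta^2$. Since $\sigma\le\delta^2$, and the first two derivatives of $f-g$ are bounded,
$$\|f-g\|_T\le C\delta^2,\qquad\|f'-g'\|_T\le C\delta,\qquad\hat V=(1+o(1))V_f.\tag{11}$$
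Every iterate satisfies $\|b_l-\beta_l\|\le3\delta\sigma$. Hence any two vectors among the $b_l$ and $\beta_l$ with different subscripts have inner product $o(1/T^2)$.

Condition on the current iterates and fix $j$. Write $t=t_j$ and $X^\perp=X-tb_j$. Then $\mathbb E[D_j\mid X]=q\sum_le_l$, where
$$e_l=H(x_l)-H(x_l'),\qquad x_l=\frac{f(\xi_l)-g(t)}\sigma,\qquad x'_l=\frac{g(t_l)-g(t)}\sigma.$$

**Bias.** Let $l\ne j$ and $y\in\{\xi_l,t_l\}$. Write $y=\rho t+sG$, where $G=\langle X,v\rangle$ for a unit vector $v\perp b_j$. Since $\mathbb E[X^\perp\mid t,G]=Gv$, Lemma 4 shows that $e_l$ contributes negligibly to $\mathbb E\Psi_j$.

For $l=j$, we have $H(x_j')=0$. Write $\beta_j=\rho b_j+sv$ in the same way. Stein's identity gives
$$\mathbb E[w(t)e_jX^\perp]=\frac{sv}\sigma\,\mathbb E\big[w(t)f'(\xi_j)H'(x_j)\big].$$
For $|t|\le T$, we have $\mathbb E[|\xi_j-t|\mid t]\le C\delta\sigma$. Also $|H'(x)-1|\le C\min\{1,|x|\}$. With (11), these give
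$$\mathbb E[f'(\xi_j)H'(x_j)\mid t]=g'(t)+O\big(\delta+\sqrt{\Delta(t)}\big).$$
By (9), $\mathbb E\Psi_j=(1+O(\delta))sv$ up to a negligible term. Since $b_j+sv-\beta_j=\frac12\|b_j-\beta_j\|^2b_j$,
$$\|b_j+\mathbb E\Psi_j-\beta_j\|\le C\delta\|b_j-\beta_j\|+\text{negligible}.\tag{12}$$

**A localization estimate.** Write $\mathbb E_w[\,\cdot\,]=\mathbb E[w(t)^2\|X^\perp\|^2\,\cdot\,]$. Let $l\ne j$, $y\in\{\xi_l,t_l\}$ and $f_1\in\{f,g\}$. Let $U\ge0$ be bounded and rapidly decreasing, and let $0\le\phi\le1$. We claim that
$$\mathbb E_w\Big[\phi(y)\,U\Big(\frac{f_1(y)-g(t)}\sigma\Big)\Big]\le(1+o(1))\,d\sigma\int U\cdot\int_{-T}^T\phi\,(g')^3+\text{negligible}.\tag{13}$$
On $|y-t|>\delta$, the argument of $U$ exceeds $c\delta/\sigma$ in absolute value by (11), so this region is negligible. On $|y-t|\le\delta$, $|t|\le T-1$, three approximations hold:

- the density of $(t,y)$ is $(1+o(1))\varphi(t)^2$;
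- $\mathbb E[\|X^\perp\|^2\mid t,y]=d+O(T^2)=(1+o(1))d$;
- $g'(t)=(1+o(1))g'(y)$.

Integrating first over $t$ proves (13).

**Variance.** Put $W=u^2*\varphi-qH^2\ge0$. The variance formula for sampling without replacement gives
$$\mathrm{Var}(D_j\mid X)\le q\sum_l(u^2*\varphi-H^2)(x_l)+\frac{kq(1-q)}{k-1}\sum_lH(x_l)^2\le\frac{kq}{k-1}\sum_lW(x_l).$$
The terms with $l=j$ are bounded, so
$$\mathbb E[D_j^2\mid X]\le\frac{kq}{k-1}\sum_{l\ne j}W(x_l)+Cq+2q^2\Big(\sum_{l\ne j}e_l\Big)^2.\tag{14}$$
By (13) and (3), the $\mathbb E_w$-expectation of the first term is at most $(1+\varepsilon+o(1))\,qkd\sigma V_f/\lambda(q)$. We show that the other two terms contribute $o(qkd\sigma T)$. For the second term, this follows from $\mathbb E_w1\le Cd\int_{-T}^T1/\varphi\le Cdk\sigma$.

For the third term, consider first $e_le_{l'}$ with $j,l,l'$ distinct. It is a sum of four products, each depending on three almost orthogonal projections of $X$. Orthonormalize these as $t,G_1,G_2$. The conditional mean of $\|X^\perp\|^2$ is then $d-3+G_1^2+G_2^2$. Integrating over $G_2$, Lemma 4 shows that $\mathbb E_w[e_le_{l'}]$ is negligible.

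For the squares, put $x_l''=(g(\xi_l)-g(t))/\sigma$. Outside a negligible event, $|x_l''-x_l'|\le\delta\log k$. As $H$ is bounded and Lipschitz, we then have
$$e_l^2\le C\sqrt{\Delta(\xi_l)}\,\big(|H(x_l)|+|H(x_l'')|\big)+C\delta\log k\,\big(|H(x_l'')|+|H(x_l')|\big).$$
By (13) and (9), $\mathbb E_we_l^2\le Cd\sigma T\delta\log k=o(d\sigma T)$. This completes the estimate of (14), and so
$$\mathbb E\|\Psi_j\|^2=\frac{\sigma^2}{q^2\hat V^2}\,\mathbb E_wD_j^2\le(1+\varepsilon+o(1))\frac{k\sigma^3d}{q\lambda(q)V_f}=(1+\varepsilon+o(1))\,n\mathcal R_f.\tag{15}$$

**Iteration.** The projection does not increase the distance to $\beta_j$, which lies in the ball. Normalization increases the squared distance by at most a factor $1+o(1)$, since $\big\|v/\|v\|-\beta_j\big\|^2\le\|v-\beta_j\|^2/\|v\|$. Let $\mathsf e_r$ be the mean squared error of $b_j$ after round $r$, and let $n_r$ be the size of that round. By (12) and (15),
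$$\mathsf e_r\le C\delta^2\mathsf e_{r-1}+(1+\varepsilon+o(1))\frac n{n_r}\mathcal R_f .$$
Here $n/n_r\le2\log k$ for all $r$, and $n/n_M\to1$. Therefore
$$\mathsf e_M\le(C\delta^2)^M+C\delta^2(\log k)\mathcal R_f+(1+\varepsilon+o(1))\mathcal R_f.$$
Since $\delta^{2M}\le k^{-5/\gamma}$, the first two terms are $o(\mathcal R_f)$. Averaging over $j$ proves (b). ∎

### A.6 Proof of Theorem 3

Draw the $\beta_j$ independently and uniformly from the sphere. A union bound gives $\mathbb P(B\notin\Theta(\psi))\le k^2e^{-d\psi^2/2}\le1/k$. Write $\mathsf I$ for mutual information. Given $X$, the variables $a_l=f(\xi_l)/\sigma$ are i.i.d. With $\lfloor a\rfloor$ the vector of their integer parts,
$$\mathsf I(B;\mathcal Z_k\mid X)=\mathsf I(\lfloor a\rfloor;\mathcal Z_k\mid X)+\mathsf I(a;\mathcal Z_k\mid \lfloor a\rfloor,X).$$

The law of $\mathcal Z_k$ given $(\lfloor a\rfloor,X)$ depends on $\lfloor a\rfloor$ only through the counts $\nu_i=\#\{l:\lfloor a_l\rfloor=i\}$. So the first term is at most the sum of their entropies. The count $\nu_i$ has mean $\mu_i$ as in §A.3. By comparison with the uniform and geometric laws, its entropy is at most $\min\{\log(k+1),2\sqrt{\mu_i}\}$. By (8), the first term is at most $CT(\log k)/\sigma$.

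The $a_l$ remain independent given $(\lfloor a\rfloor,X)$. So the second term is at most $\sum_l\mathsf I(a_l;\mathcal Z_k\mid a_{-l},\lfloor a\rfloor,X)$. By convexity of relative entropy and the $\chi^2$ bound in Theorem 1(i), this is at most
$$C\,\mathbb E\sum_l\frac1{\nu_{\lfloor a_l\rfloor}}=C\sum_i\mathbb P(\nu_i>0)\le CT/\sigma.$$
Thus $\mathsf I(B;\mathcal Z_k\mid X)\le C(\log k)^{3/2}/\sigma$.

List the responses in random order as $Y_1,\dots,Y_k$. They are i.i.d. given $X$, so
$$\mathsf I(B;Y_r\mid Y_{<r},X)=\mathsf I(Y_r;B,Y_{<r}\mid X).$$
By exchangeability, the right side is nondecreasing in $r$. Hence $\mathsf I(B;\mathcal Z_m\mid X)\le q\,\mathsf I(B;\mathcal Z_k\mid X)$. The whole sample therefore carries mutual information at most $Cnq(\log k)^{3/2}/\sigma\le Cc\,kd$.

Now fix $\hat B$, and let $v_j$ be a unit vector parallel to $\hat\beta_j$. If $L(\hat B,B)\le1/2$, then $\sum_j\langle v_{\pi(j)},\beta_j\rangle^2\ge k/2$ for some $\pi$. Comparison with Gaussian moments gives $\mathbb E\exp(d\langle v,\beta_j\rangle^2/4)\le\sqrt2$. So this event has prior probability at most $k!\,2^{k/2}e^{-kd/8}\le e^{-kd/10}$ for large $k$. By Fano's inequality, every estimator satisfies
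$$\mathbb P\big(L(\hat B,B)\le1/2\big)\le\frac{Cc\,kd+\log2}{kd/10}\le\frac14$$
when $c$ is small and $k$ is large. Its worst-case risk over $\Theta(\psi)$ is therefore at least $\frac12(\frac34-\frac1k)\ge\frac14$. ∎
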